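\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\PRLsec}[1]{\emph{#1---}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Walsh complexity of neural quantum states: a sign-free proof of the tame-majorant bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang's tame-majorant theorem limits the Walsh complexity of a feed-forward neural quantum state. Its proof develops a calculus for the Walsh norm and applies it to every neuron. We prove the theorem without that calculus, with the same hypotheses and constants. When a network is multiplied out, each term is a single parity, and the moduli of the terms add up to the output of the same network with all signs removed. One triangle inequality then gives the bound. The argument also controls each Walsh coefficient separately and shows when the bound is attained.
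\end{abstract}

\maketitle

A neural quantum state (NQS) stores the amplitudes of a many-body wavefunction in a neural network~\cite{CarleoTroyer}. Which states are out of reach when the network is shallow?

Wang~\cite{Wang} approached this question through the \emph{Walsh complexity}
\begin{equation}
\|g\|_W\equiv\sum_{S\subseteq[N]}|\widehat g(S)|,
\end{equation}
known in Boolean analysis as the spectral norm~\cite{ODonnell}. The main theorem of Ref.~\cite{Wang} bounds it, for a feed-forward network $g$, by a scalar recursion. The proof first establishes subadditivity, a convolution formula, inequalities for products and powers, a pointwise bound, and an inequality for analytic composition. It then estimates the Walsh norms of the hidden neurons by induction. We know of no other proof. The later depth bounds of Paul \emph{et al.}~\cite{Paul} concern a different quantity, the distribution of the degrees $|S|$.

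Here we take no Walsh transform of any hidden neuron. Let $\widetilde g$ be the \emph{sign-free network}, in which every weight, bias, and Taylor coefficient of the activation is replaced by its modulus. We show that
\begin{equation}
\|g\|_W\le\widetilde g(\one),\qquad \one\equiv(1,\dots,1).
\label{eq:key}
\end{equation}
Wang's recursion is the worst case of the forward pass that computes the right-hand side.

The device of removing signs is old. It is Cauchy's method of majorants~\cite{KrantzParks}, and expansion into spin monomials with nonnegative coefficients is the usual proof of Griffiths' first inequality~\cite{Ginibre}. The closest precedent for Eq.~\eqref{eq:key} is the path norm of a ReLU network~\cite{Neyshabur}, which is computed by running the network with absolute weights on the all-ones input~\cite{Gonon}. For analytic activations, Shilton \emph{et al.}~\cite{Shilton} flatten a deep network into one series and use absolute Taylor coefficients to bound kernel norms. Related kernel estimates appear in Refs.~\cite{ZhangLeeJordan,Agarwala}. Our contribution is the observation that, on the Boolean cube, this device alone proves Wang's theorem.

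\PRLsec{A canonical example and its Walsh spectrum}
Every function on $\{\pm1\}^N$ has a unique expansion $g=\sum_S\widehat g(S)\chi_S$ in the parities $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. The benchmark $f_{XZ}$ of Ref.~\cite{Wang} is a product of $N/2$ dimers. One quadratic neuron represents a dimer:
\begin{equation}
\begin{aligned}
g&=\tfrac54-\tfrac14(\sigma_1+\sigma_2-1)^2\\
&=\tfrac12+\tfrac12(\sigma_1+\sigma_2-\sigma_1\sigma_2).
\end{aligned}
\end{equation}
The corresponding sign-free network is
\begin{equation}
\begin{aligned}
\widetilde g&=\tfrac54+\tfrac14(\sigma_1+\sigma_2+1)^2\\
&=2+\tfrac12(\sigma_1+\sigma_2+\sigma_1\sigma_2).
\end{aligned}
\end{equation}
Opening the brackets gives the same ten terms in both cases, up to sign. Some of them cancel in $g$, and none cancel in $\widetilde g$. Every parity equals $1$ at $\one$, so $\widetilde g(\one)=7/2$ is their total modulus, which bounds $\|g\|_W=2$. The general proof is this computation.

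\PRLsec{Expressibility in the tame regime}
The network of Ref.~\cite{Wang} has inputs $u^{(1)}_i=\sigma_i$, hidden layers $\ell=2,\dots,D$ of width $w$, and an affine readout:
\begin{equation}
\begin{gathered}
u_j^{(\ell)}=\eta\Big(b_j^{(\ell)}+\sum_iW_{ji}^{(\ell)}u_i^{(\ell-1)}\Big),\\
g=b_1^{(D+1)}+\sum_iW_{1i}^{(D+1)}u_i^{(D)}.
\end{gathered}
\label{eq:net}
\end{equation}
The activation $\eta:\mathbb R\to\mathbb R$ and its absolute Taylor majorant are
\begin{equation}
\eta(x)=\sum_{r\ge0}a_rx^r,\qquad
\widetilde\eta(x)\equiv\sum_{r\ge0}|a_r|x^r.
\label{eq:eta}
\end{equation}
Thus $\widetilde g$ is Eq.~\eqref{eq:net} with $(W,b,\eta)$ replaced by $(|W|,|b|,\widetilde\eta)$, the moduli being taken entrywise.

As in Wang's proof, $\eta$ is understood to equal its Taylor series wherever that series converges absolutely. For $\eta$ analytic on $\mathbb R$ this is automatic, by the identity theorem and continuity at the endpoints. (The convention is needed for activations that are analytic only near the origin: $\max(0,x-1)$ has $\widetilde\eta=0$.)

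The result is the following, proved in Appendix~\ref{app:proof}.

\textbf{Theorem (tame-majorant bound~\cite{Wang}).}
With maxima over all layers including the readout, put
\begin{equation}
\begin{gathered}
\mathcal W\equiv\max_{\ell,j}\sum_i|W_{ji}^{(\ell)}|,\qquad
B\equiv\max_{\ell,j}|b_j^{(\ell)}|,\\
R_1\equiv1,\qquad
R_\ell\equiv\widetilde\eta(B+\mathcal WR_{\ell-1})\quad(2\le\ell\le D).
\end{gathered}
\label{eq:R}
\end{equation}
Then $\|g\|_W\le B+\mathcal WR_D$.

A row has at most $\max(N,w)$ entries, so weights of modulus at most $s$ give $\mathcal W\le s\max(N,w)$. Appendix~\ref{app:poly} solves the recursion for polynomials and recovers Wang's corollary.

\textbf{Corollary.}
Fix a polynomial activation of degree $p\ge2$, and let $K\equiv2+\mathcal W+B$. Then $\|g\|_W\le K^{O(p^{D-1})}$. In particular, $\|g\|_W\le\exp(o(N))$ when $K=\mathrm{poly}(N)$ and $D\le(1-\varepsilon)\log_pN$ for a fixed $\varepsilon>0$.

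Every Walsh coefficient of $f_{XZ}$ has modulus $2^{-N/2}$. The output of such a network therefore satisfies
\begin{equation}
\Big|2^{-N}\sum_\sigma f_{XZ}(\sigma)g(\sigma)\Big|\le2^{-N/2+o(N)}.
\end{equation}

\PRLsec{Exact cases and the role of signs}
The proof yields three further facts, none of which is needed for the theorem. Suppose that all $R_\ell$ are finite. Appendix~\ref{app:proof} writes $g=\sum_tc_t\chi_{S_t}$, where each $c_t$ is a product of weights, biases, and Taylor coefficients.

First, the same expansion gives $\widetilde g=\sum_t|c_t|\chi_{S_t}$. The comparison therefore holds mode by mode:
\begin{equation}
|\widehat g(S)|\le\widehat{\widetilde g}(S)\qquad\text{for every }S\subseteq[N].
\end{equation}

Second, Eq.~\eqref{eq:key} is an equality exactly when no parity receives terms of opposite sign. This is so when all weights, biases, and $a_r$ are nonnegative. If in addition every row sums to $\mathcal W$ and every bias equals $B$, then $\|g\|_W=B+\mathcal WR_D$.

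Third, alternating Taylor coefficients need not produce much cancellation. Take $g=\eta(\frac xN\sum_i\sigma_i)$ with $x>0$ and $\widetilde g(\one)=\widetilde\eta(x)<\infty$. A term of order $r$ with no repeated spin has $|S_t|=r$ and the sign of $a_r$. Such terms cannot cancel one another, and their total modulus is
\begin{equation}
G_N=\sum_{r=0}^N|a_r|x^r\prod_{k=0}^{r-1}\Big(1-\frac kN\Big).
\end{equation}
The other terms have total modulus $\widetilde\eta(x)-G_N$, so $\|g\|_W\ge2G_N-\widetilde\eta(x)$. Monotone convergence gives $G_N\to\widetilde\eta(x)$, and hence $\|g\|_W\to\widetilde\eta(x)$ as $N\to\infty$. For a $\tanh$ neuron with $x<\pi/2$, the Walsh complexity thus tends to $\tan x$.

\PRLsec{Discussion}
Both Wang's proof and ours are elementary, and both rest on $\sigma_i^2=1$. They differ in when like terms are collected. Collecting them at every neuron requires knowing how the Walsh norm responds to sums, products, and composition. If they are collected only at the output, none of those estimates is needed. What remains is the distributive law, a forward pass with nonnegative numbers, and one triangle inequality.

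The intermediate quantity $\widetilde g(\one)$ is also useful in itself. It costs one evaluation of the network, it never exceeds $B+\mathcal WR_D$, and it uses the actual weights in place of their largest row sum. Like the original bound, it gives no information once $\widetilde\eta$ diverges, as happens for saturated $\tanh$ networks.

\appendix

\section{Theorem: The tame-majorant bound from one forward pass}
\label{app:proof}

We use one fact from analysis, the Tonelli--Fubini theorem for series. Series may be multiplied out and regrouped freely if their terms are nonnegative, or if the same computation with the moduli of the terms has a finite result.

\textbf{Theorem.} \textit{(tame-majorant bound)}
In the notation of Eqs.~\eqref{eq:net}--\eqref{eq:R}, $\|g\|_W\le B+\mathcal WR_D$. When all $R_\ell$ are finite, one has more precisely
\begin{equation}
\|g\|_W\le\widetilde g(\one)\le B+\mathcal WR_D.
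\end{equation}

\textit{Proof.}
We may take all $R_\ell$ finite. Otherwise either the bound is infinite, or $\mathcal W=0$ and $g$ is its output bias.

Run the sign-free network on $\one$. Its inputs equal $R_1$, and $\widetilde\eta$ is nondecreasing on $[0,\infty)$. By Eq.~\eqref{eq:R}, its neurons in layer $\ell$ therefore lie in $[0,R_\ell]$, and $\widetilde g(\one)\le B+\mathcal WR_D$.

Now insert the Taylor series in Eq.~\eqref{eq:net} and multiply out all brackets, from the first layer to the last, without collecting terms. Each term is a product $c_t$ of weights, biases, and Taylor coefficients, times a product of spins. The latter is a parity $\chi_{S_t}$ because $\sigma_i^2=1$. Replacing every factor by its modulus turns this into the expansion of the sign-free network at $\one$:
\begin{equation}
g=\sum_tc_t\,\chi_{S_t},\qquad
\widetilde g(\one)=\sum_t|c_t|.
\end{equation}
The second expansion is valid because its terms are nonnegative, and we have seen that it is finite at every neuron. Every series met in the first expansion, including each Taylor series, thus converges absolutely, so the first is valid too. Collecting equal parities gives
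\begin{equation}
\|g\|_W=\sum_S\Big|\sum_{t:\,S_t=S}c_t\Big|\le\sum_t|c_t|=\widetilde g(\one).
\end{equation}
\hfill$\square$

\section{Scaling for polynomial activations}
\label{app:poly}

\textit{Proof of the Corollary.}
Let $T_\ell\equiv B+\mathcal WR_\ell$ and $M\equiv(1+\widetilde\eta(1))K$. For $x\ge0$ we have $\widetilde\eta(x)\le\widetilde\eta(1)\max(1,x)^p$. Thus $T_1\le M$ and
\begin{equation}
T_\ell=B+\mathcal W\,\widetilde\eta(T_{\ell-1})\le M\max(1,T_{\ell-1})^p,
\end{equation}
which gives
\begin{equation}
\|g\|_W\le T_D\le M^{1+p+\dots+p^{D-1}}\le M^{2p^{D-1}}.
\end{equation}
Since $K\ge2$ and $\eta$ is fixed, $M=K^{O(1)}$. For $K=\mathrm{poly}(N)$ and $p^D\le N^{1-\varepsilon}$, the bound is $\exp(O(N^{1-\varepsilon}\log N))$.
\hfill$\square$

\end{document}
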